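# Tight Limits of Partial Risk Regularization for Shortest-Description Learning from Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class classifier can be trained from unlabeled datasets with known class priors, but the unbiased risk estimator used for this purpose overfits. Tang et al. (2022) proposed *partial risk regularization*, which holds every partial risk at its value under perfect classification. We determine how much overfitting this removes for a learner that returns the shortest-description classifier meeting the zero-one constraints, in a model able to memorize. We assume a positive prior matrix of full column rank and a test prior equal to the pooled training prior. Our measure is the worst-case large-sample error when the model contains a classifier of error $L$.

As $L\to0$, this error is $(\Gamma+o(1))L$, and we compute $\Gamma$ for every linear flooding scheme that identifies perfect classification. For partial risk regularization, $\Gamma$ is the ratio of a largest Kullback–Leibler divergence to a smallest squared Hellinger distance, and is at least $4$. When the priors approach one another with the relative set sizes fixed, the optimal factor tends to $4$, and flooding only the total risk attains this limit. For even $K\ge4$ and $0<L\le1/(10K)$, we construct $K$-class priors on which partial risk regularization has worst-case error at least $1-2/K$, while total flooding has at most $5L$. Finally, splitting off one very small set and changing the unbiased weights brings $\Gamma$ arbitrarily close to $1$.

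## 1. Introduction

Class proportions are often available where individual labels are not. Risk rewriting turns several unlabeled (U) sets with known proportions into an unbiased estimator of the classification risk. This was done for two classes by Lu et al. (2019) and for $K$ classes by Tang et al. (2022). Other consistent methods were given by Lu et al. (2021) and Wei et al. (2024). Their estimation error bounds require control of the model's complexity.

With a flexible model, the unbiased estimator becomes negative and the classifier overfits. The usual remedies keep some empirical quantities from falling too low. Flooding does this for the total risk (Ishida et al., 2020), and risk correction does it for class-wise risks (Kiryo et al., 2017; Lu et al., 2020). The partial risk regularization (PRR) of Tang et al. controls one quantity for every set and every class. They justify its flood levels when the classes are separable, but give no error bound for the regularized classifier. In this paper, we ask how small that error can be, and whether finer control makes it smaller.

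The first difficulty is that a flexible model has many minimizers, so an inductive bias must be specified. We choose the minimizer of shortest description. This is a standard way to study *tempered* overfitting, in which the limiting error is suboptimal but controlled (Mallinar et al., 2022). Manoj and Srebro (2023) bounded the error of the shortest interpolating program, and Harel et al. (2024) treated minimal networks. Grünwald and Langford (2007) proved that two-part codes can be inconsistent. Zhu and Srebro (2025) found their exact worst-case error, and Zhu et al. (2026) did so for PAC-Bayesian prediction.

Our problem differs from these works in two ways. First, they consider binary classification with observed labels, whereas our constraints concern only counts and are met by exponentially many labelings. Second, we compare a whole family of constraints and seek the best one.

Under the assumptions of Section 2, we obtain an exact formula for the factor by which a linear flooding scheme multiplies a small reference error in the worst case. PRR removes overfitting entirely when the model contains a perfect classifier. Otherwise its factor is at least $4$, and it is large when some pairs of classes are much harder to tell apart than others. The factor of total flooding is bounded independently of the conditioning of the priors. It is asymptotically optimal when the priors are close and the relative set sizes are fixed. All our lower bounds hold with separable classes, for which the flood levels of PRR are exactly those of the Bayes classifier.

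These results concern zero-one objectives trained to completion without a complexity penalty. They do not describe gradient training with a surrogate loss, and the lower bounds do not apply to arbitrary learners.

Section 2 formulates the problem, and Section 3 gives the exact factor. Section 4 bounds what regularization can achieve, Section 5 presents three examples, and Section 6 concludes. Proofs are in the appendices.

## 2. From Risk Rewriting to Shortest-Description Learning

Let $K\ge2$, and let the class-conditional densities $p_1,\dots,p_K$ be bounded densities on $[0,1]^d$, where $d\ge2$. The $m$-th of $M$ independent U sets has $n_m$ i.i.d. points from $\sum_k\theta_{m,k}p_k$. The known row-stochastic matrix $\Theta=(\theta_{m,k})$ has positive entries and full column rank. With $n=\sum_m n_m$, we assume $|n_m-n\nu_m|\le1$ for fixed fractions $\nu_m>0$. The test prior is the pooled prior $\pi=\Theta^\top\nu$, and the risk of $g:[0,1]^d\to[K]$ is $R(g)=\Pr(g(X)\ne Y)$.

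Training point $x_i$ has an observed set index $s_i$ and a hidden label $y_i$. Their population counterpart $(S,Y)$ has law $P(m,k)=\nu_m\theta_{m,k}$. We write
$$A_k(m)=\nu_m\theta_{m,k}/\pi_k$$
for the law of $S$ in class $k$, and $\mathbb E_k$ for expectation under $A_k$. Logarithms are natural. The divergence between Bernoulli laws is denoted by $\mathrm{kl}$.

The zero-one *partial risk* $\widehat R_{m,k}(g)$ is the fraction of set $m$ on which $g\ne k$. Its flood level is $1-\theta_{m,k}$. Put $e_{m,k}=\widehat R_{m,k}-(1-\theta_{m,k})$. Weights $W=(w_{m,k})$ are *unbiased* if $W^\top\Theta=\operatorname{diag}(\pi)$, and Tang et al. use the Moore–Penrose solution. Such weights satisfy $\sum w_{m,k}(1-\theta_{m,k})=0$. With the zero-one loss, the unbiased and PRR objectives are therefore
$$\widehat R_{\rm U}=\sum_{m,k}w_{m,k}e_{m,k},\qquad 
\widehat R_{\rm PRR}=\alpha\widehat R_{\rm U}+(1-\alpha)\sum_{m,k}|w_{m,k}|\,|e_{m,k}|.$$
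If $0\le\alpha<1/2$ and no weight vanishes, then $\widehat R_{\rm PRR}\ge0$, with equality exactly when all $e_{m,k}=0$. Throughout, PRR refers to this constraint. *Total flooding* refers to flooding at level zero, that is, to the constraint $\widehat R_{\rm U}=0$.

A *model* is a countable indexed family $\mathcal G$ of measurable classifiers with description lengths $|g|$ satisfying $\sum_g e^{-|g|}\le1$. We require that it can memorize at the information-theoretic price.

**Definition 1.** A model is *flexible* if, for some constant $c$, the following holds. Take any $n\ge2$, $g\in\mathcal G$, $s\in[M]^n$, $z\in[K]^n$, and any points $x_i$ whose first coordinates lie in distinct cells $\lfloor n^3x_i^{(1)}\rfloor$. Let $N$ be the empirical law of $(s_i,g(x_i),z_i)$, viewed as the law of $(S,G,Z)$. Then there is $g'\in\mathcal G$ for which $(s_i,g(x_i),g'(x_i))$ also has empirical law $N$, and
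$$|g'|\le|g|+nI_N(Z;S\mid G)+c\ln n.$$

Here $I_N$ is conditional mutual information under $N$. Every model extends to a flexible one (Lemma 10).

## 3. Overfitting under Linear Flooding

In this section, we put the regularizers in a common form and compute their worst-case factor.

### 3.1 Flooding Schemes

**Definition 2.** A *linear flooding scheme* is a convex cone $U\subseteq\mathbb R^{M\times K}$ containing $0$. Let $\mathcal Q_U$ be the set of laws $Q$ on $[M]\times[K]$ that have first marginal $\nu$ and satisfy
$$\mathbb E_Q u\ge\mathbb E_Pu\qquad\text{for all }u\in U.$$
A classifier is *admissible* if the empirical law of $(s_i,g(x_i))$ is entrywise within $2/n$ of a member of $\mathcal Q_U$.

Each $u$ caps a linear combination of partial risks at its value under perfect classification. Including $\pm u$ imposes equality, and the tolerance allows for rounding. For unbiased weights, put $\varphi(m,k)=w_{m,k}/\nu_m$, so that
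$$\mathbb E_a\varphi(S,k)=\mathbf 1[a=k].\tag{1}$$
Then PRR is $U_{\rm PRR}=\mathbb R^{M\times K}$, and total flooding is $U_{\rm flood}=\mathbb R\varphi$. Class-wise absolute-value correction corresponds to a subspace between them.

The learner $\widehat g_n$ returns a shortest admissible classifier, or an arbitrary classifier if there is none. Define
$$\mathcal E_U(L)=\sup\ \limsup_{n\to\infty}\mathbb E R(\widehat g_n),$$
where the supremum is over densities and flexible models containing some $g$ with $R(g)\le L$. Neither the densities nor the model depend on $n$.

### 3.2 Theoretical Analysis

For classes $a\ne b$, set
$$\mu_{ab}(u)=\mathbb E_a[u(S,a)-u(S,b)],\qquad
\psi_{ab}(u)=1-\mathbb E_a e^{u(S,b)-u(S,a)},$$
and let $\psi(u)=\min_{a\ne b}\psi_{ab}(u)$. Each $\psi_{ab}$ is concave and is at most $\min\{1,\mu_{ab}\}$. The condition $\psi(u)\ge0$ is a pairwise form of the central condition of van Erven et al. (2015). Define
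$$\Psi(U)=\sup_{u\in U}\psi(u),\qquad 
\beta(U)=\sup_{u\in U,\ \psi(u)\ge0}\ \max_{a\ne b}\mu_{ab}(u).$$

We call $U$ *identifying* if some $u\in U$ has all $\mu_{ab}(u)>0$. By scaling $u$ down, this is equivalent to $\Psi(U)>0$. By the separating hyperplane theorem, it says that only error-free classifiers meet the population constraints. Equation (1) shows that every scheme containing $\varphi$ is identifying.

**Theorem 3.** In the setting of Section 2, every identifying scheme satisfies $\mathcal E_U(0)=0$ and
$$\Gamma(U):=\lim_{L\downarrow0}\frac{\mathcal E_U(L)}{L}=\frac{\beta(U)}{\Psi(U)}\in[1,\infty).$$
The limit is unchanged if the classes are required to have disjoint supports.

Both quantities are description lengths per training point and per unit of error. Memorization can repair a good classifier at price $\beta$. A worse classifier can be selected from a large family because it happens to meet the constraints, and this can cost as little as $\Psi$. The worst case occurs when the two total lengths agree. The proof is in Appendix A.

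## 4. Limits of Partial Risk Regularization

In this section, we evaluate the factor, keeping the assumptions of Section 2. Let
$$\mathrm{KL}_{\max}=\max_{a\ne b}\mathrm{KL}(A_a\|A_b),\qquad
H^2_{\min}=\min_{a\ne b}\Big(1-\sum_m\sqrt{A_a(m)A_b(m)}\Big),$$
$$\Lambda=\max_{m,a,b}\frac{A_a(m)}{A_b(m)},\qquad A_{\min}=\min_{m,k}A_k(m).$$

### 4.1 Partial versus Total Flooding

**Theorem 4.** PRR has the factor
$$\Gamma(U_{\rm PRR})=\frac{\mathrm{KL}_{\max}}{H^2_{\min}}\ge4.$$
Moreover, $\mathcal E_{\rm PRR}(L)\le\Gamma(U_{\rm PRR})L$ for every $L$.

The upper bound has the Hellinger-versus-KL form familiar from Barron and Cover (1991). Here the ratio is attained, and its numerator and denominator may come from different pairs of classes. Total flooding avoids this mismatch.

**Theorem 5.** For any unbiased weights,
$$\Gamma(U_{\rm flood})\le\min\{4\sqrt\Lambda,\ 9+4\ln\Lambda\}.$$

This bound involves neither $K$, $M$, nor the condition number of $\Theta$. Thus the $MK$ constraints of PRR improve on a single constraint by a ratio of at most $\min\{\sqrt\Lambda,\ 9/4+\ln\Lambda\}$.

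### 4.2 A Lower Bound for All Linear Schemes

**Theorem 6.** Every identifying scheme satisfies
$$\Gamma(U)\ge4\exp\Big(-\sqrt{8H^2_{\min}/A_{\min}}\Big).$$
Consequently, if $\nu$ is fixed and $\Lambda\to1$, then both $\inf_U\Gamma(U)$, taken over identifying schemes, and $\Gamma(U_{\rm flood})$ tend to $4$.

## 5. Examples

We consider symmetric priors, priors with two scales, and a very small U set.

### 5.1 Symmetric Priors

For symmetric priors, the entire error curve can be found.

**Theorem 7.** Let $M=K$ and let $\nu$ be uniform. Let $\Theta$ have diagonal entries $\theta\in(1/K,1)$ and equal off-diagonal entries. Put $\theta_L=\theta(1-L)+(1-\theta)L/(K-1)$ and
$$f_t(\varepsilon)=t\theta-\theta\ln\big(1+(1-\varepsilon)(e^t-1)\big)-(1-\theta)\ln\Big(1+\frac{\varepsilon(e^t-1)}{K-1}\Big).$$
For $0\le L\le1-1/K$, both $\mathcal E_{\rm PRR}(L)$ and $\mathcal E_{\rm flood}(L)$ equal the unique $\varepsilon\in[0,1-1/K]$ satisfying
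$$\sup_{t\in\mathbb R}f_t(\varepsilon)=\mathrm{kl}(\theta\|1/K)-\mathrm{kl}(\theta_L\|1/K).\tag{2}$$

Substituting $K=2$ and the supervised endpoint $\theta=1$ in (2) gives $\varepsilon=1-L^L(1-L)^{1-L}$, the upper bound of Manoj and Srebro (2023).

Tang et al. use $K=10$ with $\theta=0.55$ and $\theta=0.19$. Theorem 4 gives factors of about $4.47$ and $4.05$, and Theorem 7 shows that total flooding has the same factors. The advantage of PRR in those experiments must therefore come from something outside this worst-case model, such as the training dynamics or the particular data.

### 5.2 Priors with Two Scales

**Theorem 8.** For every even $K\ge4$ and every $0<L\le1/(10K)$, there is a positive, invertible $K\times K$ prior matrix, with uniform $\nu$ and $\pi$, such that
$$\mathcal E_{\rm PRR}(L)\ge1-\frac2K,\qquad \mathcal E_{\rm flood}(L)\le5L.$$

The classes form two groups, and the priors distinguish the groups far better than they distinguish classes within a group. Under PRR, repairing a few mistakes across groups then costs more than guessing within groups.

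### 5.3 A Very Small Unlabeled Set

The dependence on $A_{\min}$ in Theorem 6 cannot be removed.

**Theorem 9.** Fix $\Theta$ and $\nu$ as in Section 2, and let $\epsilon>0$. One can split the first U set into two sets with the same prior, and choose unbiased weights for the resulting $M+1$ sets, so that $\Gamma(U_{\rm flood})\le1+\epsilon$.

The construction adds a large mean-zero weight concentrated on the small set. Memorizing a few of its points then meets the flood level while changing few predictions. The split and weights are fixed before $L\to0$, so the range of $L$ on which this helps may depend on $\epsilon$.

## 6. Conclusion

For shortest-description learning in flexible models, we found the exact small-error factor of every identifying linear flooding scheme. PRR keeps the limiting error proportional to the reference error, but its worst-case factor is never below $4$ and is unbounded over prior matrices. With close priors and fixed relative set sizes, one constraint on the total risk is asymptotically optimal. When sets may be split, a suitable unbiased estimator brings the factor arbitrarily close to $1$.

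## Appendix A. Proof of Theorem 3

We use three standard facts.

- **Variational formula.** On a finite set, $\ln\mathbb E_Ae^f=\max_B\{\mathbb E_Bf-\mathrm{KL}(B\|A)\}$.
- **Minimax theorem.** For a continuous convex–concave function on a product of convex sets, minimum and supremum commute if the minimizing set is compact.
- **Method of types** (Cover and Thomas, 2006, Theorem 11.1.4, applied to each value of $(s,g)$). Fix pairs $(s_i,G_i)$ and draw $Z_i\sim T(\cdot|G_i)$ independently. There are at most $t_n=(n+1)^{MK^2}$ empirical laws $N$ of the triples. Each compatible law has probability between $e^{-n\kappa}/t_n$ and $e^{-n\kappa}$, where $\kappa=\mathbb E_N\mathrm{KL}(N(\cdot|S,G)\|T(\cdot|G))$. Moreover, $\kappa\ge I_N(Z;S|G)$, with equality for $T=N(\cdot|G)$.

### A.1 Flexible Models

The following lemma is a rate-distortion version of the random codebook of Manoj and Srebro (2023).

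**Lemma 10.** Every model $\mathcal B$ extends to a flexible model, with its original lengths increased by $\ln2$, whose members have the form $x\mapsto\Phi(g(x),x^{(1)})$ with $g\in\mathcal B$.

*Proof.* Fix $n\ge2$ and an empirical law $N$. Draw a map $\Phi$ on pairs (label $k$, cell) with independent values of law $N(Z=\cdot\mid G=k)$, chosen arbitrarily for labels of zero mass. There are at most $B=(MK(n^3+1))^n$ configurations of distinct cells, set indices and input labels compatible with $N$. On each, $\Phi$ produces the law $N$ with probability at least $e^{-nI_N}/t_n$, where $I_N=I_N(Z;S|G)$. By a union bound, some list of
$$\ell_N=\lceil t_ne^{nI_N}(1+\ln B)\rceil$$
maps contains a successful map for every configuration.

Give each map in this list the weight $1/(2n(n+1)t_n\ell_N)$. The negative logarithm of this weight is $nI_N+O(\ln n)$, and all weights together sum to at most $1/2$.

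Now take all finite compositions of these maps applied to members $g\in\mathcal B$. Give each the weight $e^{-|g|}/2$ times the product of the weights of its maps, and let its length be the negative logarithm of that weight. The total weight is at most $\frac12\sum_{j\ge0}2^{-j}=1$. Appending one map verifies Definition 1. ∎

### A.2 Two Description Costs

For a confusion kernel $C(z|y)$, put $\operatorname{err}(C)=\sum_{a\ne b}\pi_aC(b|a)$. Draw $G\sim C(\cdot|Y)$, independently of $S$ given $Y$. For another kernel $T$, define
$$J(C,T)=\min_Q\ \mathbb E\,\mathrm{KL}\big(Q(\cdot|S,G)\,\|\,T(\cdot|G)\big),$$
where $Z\sim Q(\cdot|S,G)$ must satisfy $\operatorname{law}(S,Z)\in\mathcal Q_U$. The *repair cost* and the *selection cost* are
$$r(C)=\min_TJ(C,T)=\min_QI(Z;S|G),\qquad D(C)=J(\mathrm{Id},C).$$
For entrywise positive $T$, the minimax theorem and the variational formula give
$$J(C,T)=\sup_{u\in U}\Big\{\mathbb Eu(S,Y)-\mathbb E\ln\sum_zT(z|G)e^{u(S,z)}\Big\}.\tag{3}$$
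We also write
$$F_u(C)=-\mathbb E\ln\sum_zC(z|Y)e^{u(S,z)-u(S,Y)}\ \ge\ \psi(u)\operatorname{err}(C),\tag{4}$$
where the inequality uses $-\ln v\ge1-v$. Thus $D(C)=\sup_{u\in U}F_u(C)$ for positive $C$.

For any $Q\in\mathcal Q_U$, rounding the numbers $n_mQ(k|m)$ while preserving row sums gives admissible counts. Hence a labeling whose empirical law tends to $Q$ can be made admissible by changing $o(n)$ labels.

**Lemma 11.** Suppose a flexible model contains a classifier $g_0$ with kernel $C_0$. Then, for each $u\in U$, the kernel $\widehat C_n$ of $\widehat g_n$ satisfies $F_u(\widehat C_n)\le r(C_0)+o_P(1)$. In particular, for identifying $U$,
$$\mathcal E_U(L)\le\frac{\sup_{\operatorname{err}(C)\le L}r(C)}{\Psi(U)}.\tag{5}$$

*Proof.* The densities are bounded, so the training points occupy distinct cells with probability $1-O(1/n)$. The empirical law of $(s_i,g_0(x_i))$ converges in probability to its population law. We can therefore choose admissible labels $z_i$ for which the empirical law of the triples tends to a minimizer defining $r(C_0)$. Flexibility and continuity of mutual information give $|\widehat g_n|\le n(r(C_0)+o_P(1))$.

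For $g\in\mathcal G$ with kernel $C_g$, let
$$V_g=\sum_i\Big[u(s_i,g(x_i))-\ln\sum_zC_g(z|y_i)e^{u(s_i,z)}\Big].$$
Conditioning on the hidden labels shows that $\mathbb Ee^{V_g}=1$. Apply Markov's inequality to $\sum_ge^{V_g-|g|}$. With probability at least $1-1/n$, all $g$ satisfy $V_g\le|g|+\ln n$.

For admissible $g$, the first terms in $V_g$ sum to at least $n\mathbb E_Pu-O(1)$. The logarithms are bounded by $\|u\|_\infty$, and the empirical law of $(s_i,y_i)$ tends to $P$. Hence $V_g/n\ge F_u(C_g)-o_P(1)$, uniformly over admissible $g$. This proves the first claim. Inequality (5) follows from (4) and $R\le1$. ∎

The next construction adapts the independent poor predictors of Grünwald and Langford (2007) and Zhu and Srebro (2025).

**Lemma 12.** Suppose $D(C)<r(C_0)$ and $\pi_zC(z|z)\ge\pi_yC(z|y)$ for all $y,z$. Then $\mathcal E_U(\operatorname{err}(C_0))\ge\operatorname{err}(C)$, with disjoint class supports.

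*Proof.* Let class $k$ be uniform on the slab $(k-1)/K\le x^{(2)}<k/K$. The binary digits of the fractional part of $Kx^{(2)}$ supply countably many independent uniform variables. Use them to define functions $g_0,g_1,\dots$ of $x^{(2)}$ that are independent given $Y$, with kernel $C_0$ for $g_0$ and kernel $C$ for the others. Assign $|g_0|=\ln2$ and $|g_j|=\ln(2j(j+1))$, and apply Lemma 10.

*Admissible classifiers built from $g_0$ are long.* Condition on all $(s_i,g_0(x_i))$. Since the first coordinates are independent and uniform, a fixed $g=\Phi(g_0,x^{(1)})$ draws its labels independently from some kernel $T(\cdot|g_0(x_i))$. The method of types and a union bound show that, with probability at least $1-1/n$, all such $g$ satisfy
$$nI_N(Z;S|G)\le|g|+\ln(nt_n),$$
where $N$ is the empirical law of $(s_i,g_0(x_i),g(x_i))$. For admissible $g$, the marginals of $N$ approach the constraints defining $r(C_0)$. Compactness and continuity give $|g|\ge n(r(C_0)-o_P(1))$, uniformly over these $g$.

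*A shorter admissible classifier exists.* Condition on all $(s_i,y_i)$. Round a minimizer defining $D(C)$ to a compatible empirical law, keeping its zero entries. Independently for each $j\ge1$, the triples $(s_i,y_i,g_j(x_i))$ have this law with probability at least $e^{-n(D(C)+o_P(1))}$. The first successful index therefore satisfies $\ln j\le n(D(C)+o_P(1))$. Changing $o_P(n)$ of its labels makes it admissible. By flexibility, this costs $o_P(n)$, because the mutual information is at most the conditional entropy of the new labels given the old ones.

It follows that $\widehat g_n=\Phi(g_j,x^{(1)})$ for some $j\ge1$, with probability tending to one. Every such classifier has risk at least $1-\sum_z\max_y\pi_yC(z|y)=\operatorname{err}(C)$. ∎

### A.3 Small Errors

For a nonnegative array $c=(c_{ab})_{a\ne b}$ with small entries, let $T_c$ be the kernel with $T_c(b|a)=c_{ab}/\pi_a$ for $b\ne a$. Its error is $\sum c_{ab}$.

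**Lemma 13.** If $c$ is entrywise positive, $\varepsilon\downarrow0$, and nonnegative arrays $\ell_\varepsilon$ tend to $\ell$, then
$$\frac{J(T_{\varepsilon\ell_\varepsilon},T_{\varepsilon c})}{\varepsilon}\to\sup_{u\in U}\sum_{a\ne b}\big[\ell_{ab}\mu_{ab}(u)+c_{ab}\psi_{ab}(u)\big].\tag{6}$$

*Proof.* The objective in (3), divided by $\varepsilon$, equals
$$\sum_{a\ne b}(\ell_\varepsilon)_{ab}\mu_{ab}(u)-\frac1\varepsilon\mathbb E\ln\Big(1+\varepsilon\sum_{b\ne G}\frac{c_{Gb}}{\pi_G}\big(e^{u(S,b)-u(S,G)}-1\big)\Big).$$
It is concave, vanishes at $0$, and converges uniformly on bounded sets to the objective in (6). Subtracting a function of $S$ from $u$ changes neither objective, so we may replace $U$ by a cone on which $u(\cdot,1)=0$.

On that cone, the limit is at most $O(1+\|u\|_\infty)-A_{\min}(\min c_{ab})e^{\|u\|_\infty}$. It is thus below $-1$ on a large sphere. For small $\varepsilon$, the objective before the limit is negative on that sphere, and by concavity also outside it. All suprema can therefore be taken inside the sphere, where convergence is uniform. ∎

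*Proof of Theorem 3.* Write $\beta=\beta(U)$ and $\Psi=\Psi(U)$. We have $\beta\ge\Psi>0$. If $\psi(u)\ge0$, the variational formula gives
$$\mu_{ab}(u)\le\mathrm{KL}(A_a\|A_b)+\ln(1-\psi_{ba}(u))\le\mathrm{KL}_{\max},\tag{7}$$
so $\beta<\infty$. Since $r(\mathrm{Id})=0$, (5) gives $\mathcal E_U(0)=0$. Fix $\eta\in(0,\beta)$.

*Upper bound.* Take any sequence of kernels with errors $\varepsilon\downarrow0$. Write them as $T_{\varepsilon\ell_\varepsilon}$ and pass to a subsequence on which $\ell_\varepsilon$ tends to a probability vector $\ell$. The concave program
$$\sup\Big\{\sum\ell_{ab}\mu_{ab}(u):u\in U,\ \psi_{ab}(u)\ge0\text{ for all }a\ne b\Big\}$$
has value at most $\beta$ and is strictly feasible. It therefore has Lagrange multipliers $c\ge0$ for which the right side of (6) is at most $\beta$. Adding $\eta$ to every $c_{ab}$ increases that side by at most $K^2\eta$, since $\psi_{ab}\le1$. Lemma 13 and $r\le J$ give $\limsup r(T_{\varepsilon\ell_\varepsilon})/\varepsilon\le\beta+K^2\eta$. Let $\eta\to0$ and apply (5).

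*Lower bound.* Choose $u\in U$ and $a\ne b$ with $\psi(u)>0$ and $\mu_{ab}(u)>\beta-\eta$. This is possible by mixing a near-maximizer with a strictly feasible point. Let $C_0$ move mass $L$ from class $a$ to prediction $b$ and make no other mistakes. For small $L$, the law of $S$ given $G=k$ is close to $A_k$, so
$$\mathbb E[e^{u(S,z)-u(S,k)}\mid G=k]\le1\qquad\text{for all }k,z.$$
Apply the variational formula to the laws of $S$ given $(G,Z)$ and given $G$. Every feasible $Z$ satisfies
$$I(Z;S|G)\ge\mathbb E[u(S,Z)-u(S,G)]\ge\mathbb E[u(S,Y)-u(S,G)]=L\mu_{ab}(u).$$
Hence $r(C_0)>L(\beta-\eta)$.

By the minimax theorem, some probability vector $c$ satisfies $\sup_{u\in U}\sum c_{ab}\psi_{ab}(u)=\Psi$. Add $\eta$ to its entries to obtain $c'$. Lemma 13 with $\ell_\varepsilon=0$ gives $D(T_{\varepsilon c'})\le\varepsilon(\Psi+2K^2\eta)$ for small $\varepsilon$. Take
$$\varepsilon=\frac{L(\beta-\eta)}{\Psi+2K^2\eta}.$$
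For small $L$, the kernel $T_{\varepsilon c'}$ is close to the identity and has error at least $\varepsilon$. Lemma 12 yields $\mathcal E_U(L)\ge\varepsilon$. Letting $L\to0$ and then $\eta\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

For $u(m,k)=\ln A_k(m)$, we have $\psi_{ab}(u)=0$ and $\mu_{ab}(u)=\mathrm{KL}(A_a\|A_b)$. Together with (7), this gives $\beta=\mathrm{KL}_{\max}$.

For every $u$, the arithmetic–geometric mean inequality gives
$$\tfrac12\big(\psi_{ab}(u)+\psi_{ba}(u)\big)\le1-\sum_m\sqrt{A_a(m)A_b(m)}.$$
For $u(m,k)=\frac12\ln A_k(m)$, both $\psi_{ab}$ and $\psi_{ba}$ equal the right side. Hence $\Psi=H^2_{\min}$. Summing $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$ over the entries of $A_a$ and $A_b$ shows that $\mathrm{KL}_{\max}\ge4H^2_{\min}$.

Finally, the coupling $Z=Y$ is feasible for every $C$, so
$$r(C)\le I(Y;S|G)\le\mathbb E\,\mathrm{KL}(A_Y\|A_G)\le\operatorname{err}(C)\,\mathrm{KL}_{\max}.$$
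The bound for all $L$ follows from (5). ∎

## Appendix C. Proof of Theorem 5

In this and later appendices, let
$$\chi(y)=e^y-1-y=y^2\int_0^1(1-v)e^{vy}\,dv.\tag{8}$$
By (1), $\mu_{ab}(t\varphi)=t$. The set $\{t:\psi(t\varphi)\ge0\}$ is therefore $[0,\beta]$. Fix $a\ne b$ and put $f=\beta(\varphi(\cdot,b)-\varphi(\cdot,a))$. The conditions $\psi_{ab}(\beta\varphi)\ge0$ and $\psi_{ba}(\beta\varphi)\ge0$ give
$$\mathbb E_a\chi(f)\le\beta,\qquad \mathbb E_a\chi(-f)\le\Lambda\,\mathbb E_b\chi(-f)\le\Lambda\beta.$$
For $0<s<1$, Hölder's inequality applied to (8) gives
$$\mathbb E_a\chi(sf)\le s^2\big(\mathbb E_a\chi(f)\big)^{(1+s)/2}\big(\mathbb E_a\chi(-f)\big)^{(1-s)/2}\le s^2\sqrt\Lambda\,\beta.$$
Since $\psi_{ab}(s\beta\varphi)=s\beta-\mathbb E_a\chi(sf)$, the choice $s=1/(2\sqrt\Lambda)$ proves $\Psi\ge\beta/(4\sqrt\Lambda)$.

For the logarithmic bound, we use a comparison of the kind in Birgé and Massart (1998). With $y_-=\max\{-y,0\}$,
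$$(e^{y/2}-1)^2\le\chi(y)\le(2+y_-)(e^{y/2}-1)^2.\tag{9}$$
The first inequality is $e^{y/2}\ge1+y/2$. In the second, the difference of the two sides vanishes at $0$. Its derivative with respect to $|y|$ is $(e^{y/2}-1)^2$ for $y>0$ and $|y|(e^{y/2}-e^y)$ for $y<0$, and both are nonnegative.

Put $\omega=(e^{f/2}-1)^2$, $\sigma=1-\mathbb E_ae^f\ge0$, and $B=\mathbb E_a\omega+\sigma=2\psi_{ab}(\beta\varphi/2)$. By (9), $e^{f_-}\omega\le\omega+\chi(-f)$. Jensen's inequality with weights proportional to $\omega$, followed by monotonicity of $v\mapsto v\ln(1+c/v)$, gives
$$\mathbb E_a[f_-\omega]\le\mathbb E_a\omega\,\ln\Big(1+\frac{\Lambda\beta}{\mathbb E_a\omega}\Big)\le B\ln\Big(1+\frac{\Lambda\beta}B\Big).$$
Thus $\beta=\mathbb E_a\chi(f)+\sigma\le2B+B\ln(1+\Lambda\beta/B)$. For $\gamma=2\beta/B$, it follows that
$$\gamma\le4+2\ln\Lambda+2\ln(1+\gamma/2)\le3+2\ln2+2\ln\Lambda+\gamma/2.$$
Hence $\gamma\le9+4\ln\Lambda$ for every pair, which proves the second bound. ∎

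## Appendix D. Proof of Theorem 6

We may assume $\Gamma(U)<4$. Then $\beta<4\Psi\le4H^2_{\min}$ by Appendix B.

Take $u\in U$ with $\psi(u)>0$. Since $\beta$ is finite, $\psi(tu)<0$ for large $t$. There are therefore $\lambda>1$ and $a\ne b$ with $\psi(\lambda u)=\psi_{ab}(\lambda u)=0$. Put $f=\lambda(u(\cdot,b)-u(\cdot,a))$ and
$$\kappa=\mathbb E_a\chi(f)=\mu_{ab}(\lambda u)\le\beta.$$
Because $\chi(y)\ge y^2/2$ for $y\ge0$, we have $\max f\le\tau:=\sqrt{8H^2_{\min}/A_{\min}}$. With $s=1/\lambda$, (8) gives $\chi(sf)\ge s^2e^{-\tau}\chi(f)$. Consequently,
$$\psi(u)\le s\kappa-\mathbb E_a\chi(sf)\le\kappa(s-s^2e^{-\tau})\le\beta e^\tau/4.$$
Taking the supremum over $u$ proves the lower bound. The limits follow from Theorem 5, $H^2_{\min}\le(\sqrt\Lambda-1)^2/2$, and $A_{\min}\ge\min_m\nu_m/\Lambda$. ∎

## Appendix E. Proof of Theorem 7

Here $\varphi$ is a nonconstant affine function of $\mathbf 1[m=k]$. Up to additive constants, both schemes therefore contain $u_t=t\mathbf 1[m=k]$, and both force $\Pr(Z=S)=\theta$. Let $C_\varepsilon$ be the symmetric kernel of error $\varepsilon$. Denote the left and right sides of (2) by $f(\varepsilon)$ and $\rho(L)$.

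*Repair cost.* If $\operatorname{err}(C)\le L$, then $\Pr(G=S)\ge\theta_L\ge1/K$. Data processing gives $I(G;S)\ge\mathrm{kl}(\theta_L\|1/K)$, with equality for $C_L$. The coupling $Z=Y$ gives $r(C)\le I(Y;S)-I(G;S)\le\rho(L)$. For $C_L$, every feasible $Z$ has $I(Z;S|G)\ge I(Z;S)-I(G;S)\ge\rho(L)$. Hence $r(C_L)=\rho(L)$.

*Selection cost.* Jensen's inequality, applied separately to the diagonal and off-diagonal entries, gives $F_{u_t}(C)\ge f_t(\operatorname{err}(C))$, with equality for symmetric $C$. By concavity, averaging $u$ over simultaneous permutations of its indices does not decrease $F_u(C_\varepsilon)$. Hence $D(C_\varepsilon)=f(\varepsilon)$ for $0<\varepsilon<1$.

Each $f_t$ is convex and vanishes at $0$. Also, (4) and the coupling $Z=Y$ give $\Psi\varepsilon\le f(\varepsilon)\le-\ln(1-\varepsilon)$. Thus $f$ is continuous and strictly increasing on $[0,1)$. Since $f(1-1/K)=\mathrm{kl}(\theta\|1/K)$, equation (2) has a unique solution $\varepsilon^*\le1-1/K$.

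For $0<\varepsilon<\varepsilon^*$, Lemma 12 applies to $C_\varepsilon$ with reference $C_L$, so $\mathcal E_U(L)\ge\varepsilon^*$. For $\varepsilon^*<\varepsilon<1$, choose $t$ with $f_t(\varepsilon)>\rho(L)$. Convexity and $f_t(0)=0$ give $f_t\ge f_t(\varepsilon)$ on $[\varepsilon,1]$. Lemma 11 then implies $\Pr(R(\widehat g_n)\ge\varepsilon)\to0$. ∎

## Appendix F. Proof of Theorem 8

Divide $[K]$ into two equal groups and set
$$\theta_{m,k}=\frac{1-h-\delta}K+\frac{2h}K\mathbf 1[m,k\text{ in the same group}]+\delta\mathbf 1[m=k],$$
where $0<\delta\le h<1/2$. This matrix is positive and doubly stochastic, with eigenvalues $1$, $h+\delta$ and $\delta$. The off-diagonal entries of $K\Theta^{-1}$ are $1-1/(h+\delta)$ and $1+1/(h+\delta)-2/\delta$. Both are negative and the diagonal is positive, so no weight vanishes.

*Total flooding.* In this part, $o(1)$ refers to $h\to0$, uniformly in $\delta\le h$. Then $\Lambda\to1$, and every mixture of the $A_k$ is entrywise within a factor $\Lambda$ of $\nu$.

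Put $\Delta_{ab}=\varphi(\cdot,b)-\varphi(\cdot,a)$ and $V=\max_{a\ne b}\mathbb E_\nu\Delta_{ab}^2$, so that $\|\Delta_{ab}\|_\infty\le\sqrt{KV}$. Since
$$2=\mathbb E_b\Delta_{ab}-\mathbb E_a\Delta_{ab}\le(\Lambda-1)\sqrt{KV},$$
we have $V\to\infty$. Hence $\Delta_{ab}/V\to0$ uniformly, and
$$\Psi\ge\psi(\varphi/V)=\frac1V-\max_{a\ne b}\mathbb E_a\chi(\Delta_{ab}/V)\ge\frac{1-o(1)}{2V}.$$

Let $\Delta=\Delta_{ab}$ attain $V$, and let $C$ have error $\varepsilon\in(0,L]$. Given $G=a$, denote the mean and variance of $\Delta$ by $\bar\Delta$ and $V'$. By (1), $|\bar\Delta|\le1$, so $V'=(1+o(1))V$. Define
$$q=\frac{\varepsilon}{\Pr(G=a)}\le\frac19,\qquad \zeta(S)=\frac{(1-\bar\Delta)(\Delta(S)-\bar\Delta)}{V'}.$$
Then $\|\zeta\|_\infty=o(1)$. Obtain $Z$ from $G$ by changing $a$ to $b$ with probability $q(1+\zeta(S))$. This increases $\mathbb E\varphi(S,G)=1-\varepsilon$ by $\varepsilon\,\mathbb E[(1+\zeta)\Delta\mid G=a]=\varepsilon$, so $Z$ is feasible.

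Given $G=a$, the variable $\zeta$ has mean zero and second moment at most $4/V'$. Taylor's theorem gives
$$r(C)\le\Pr(G=a)\,\mathbb E\big[\mathrm{kl}(q(1+\zeta)\|q)\mid G=a\big]\le\frac{(2+o(1))\varepsilon}{(1-q)V}.$$
By (5), $\mathcal E_{\rm flood}(L)\le(9/2+o(1))L$. Fix $h$ so small that this is at most $5L$ for all $\delta\le h$.

*PRR.* Let $C_0$ output $Y$ with probability $1-L$, and otherwise a uniform class from the other group. Let $C$ output a uniform class from the group of $Y$. It has error $1-2/K$ and satisfies the second hypothesis of Lemma 12.

Drawing $Z$ from the law of $Y$ given $S$ and the group of $Y$ shows that
$$D(C)\le I(Y;S\mid\text{group of }Y),$$
which tends to $0$ as $\delta\to0$. On the other hand, every feasible $Z$ has $I(Z;S)=I(Y;S)$. Thus, as $\delta\to0$,
$$r(C_0)\ge I(Y;S)-I(G;S)\ \to\ \mathrm{kl}\Big(\frac{1+h}2\Big\|\frac12\Big)-\mathrm{kl}\Big(\frac{1+h(1-2L)}2\Big\|\frac12\Big)>0.$$
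For small $\delta$, Lemma 12 gives $\mathcal E_{\rm PRR}(L)\ge1-2/K$. ∎

## Appendix G. Proof of Theorem 9

Split off a fraction $\eta$ of the first set. Let $\xi$ equal $1$ on this small set, $-\eta/(1-\eta)$ on the remainder of the first set, and $0$ on the other sets. It has mean zero in every class. Extend an original $\varphi$ by repeating its first row, and define
$$\varphi'(m,k)=\varphi(m,k)+\frac{\ln(1/\eta)}{2\sqrt\eta}\,\xi(m)\mathbf 1[k=1].$$
This satisfies (1), so it defines unbiased weights.

Fix $\gamma>0$, put $t=\gamma\sqrt\eta$, and let $\eta\to0$. With $\Delta'=\varphi'(\cdot,b)-\varphi'(\cdot,a)$, we have
$$\psi_{ab}(t\varphi')=t-\mathbb E_a\chi(t\Delta').$$
Outside the small set, $\Delta'$ is bounded, so the contribution to the expectation is $O(\eta)$. The small set has probability $\eta A_a(1)$, where $A_a$ is the original law. On it,
$$t\Delta'=\tfrac\gamma2\ln(1/\eta)\big(\mathbf 1[b=1]-\mathbf 1[a=1]\big)+O(\sqrt\eta).$$
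Its contribution is therefore $(1+o(1))A_a(1)\eta^{1-\gamma/2}$ if $b=1$, and $O(\eta\ln(1/\eta))$ otherwise.

Thus $\psi(t\varphi')=(1-o(1))t$ when $\gamma<1$, and $\psi(t\varphi')<0$ for small $\eta$ when $\gamma>1$. As in Appendix C, $\{t:\psi(t\varphi')\ge0\}=[0,\beta]$. Hence $\Psi\ge(1-o(1))\sqrt\eta$ and $\beta\le(1+o(1))\sqrt\eta$, and Theorem 3 gives $\Gamma(U_{\rm flood})\to1$. ∎
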